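# An Agnostic Sample Compression Scheme for Logarithmic Loss of Polynomial Size in the Fat-Shattering Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that logarithmic loss admits bounded sample compression, with no bound on the densities, their ratios, or their parameters. Let $\mathcal P$ be a class of conditional densities whose logarithms have fat-shattering dimension at most $d_0$ at scale $1$ and at most $d$ at scale $\alpha/200$. Every finite sample has a code of $\widetilde O(d_0^3)+O(d\ln^3(2d/\alpha))$ original observations and bits whose reconstruction is within $\alpha$ of the best average log-likelihood in $\mathcal P$. The guarantee also holds against any chosen member of $\mathcal P$ when only increases in loss are counted. The main step shows that $\widetilde O(d_0^3)$ observations, with no bits, determine an integrable function that dominates the chosen member on the whole sample. The method also gives every separable class of densities with Yatracos dimension $d$ a distribution compression scheme of size $O(d\ln^3(2d/\alpha))$. This removes the dual VC dimension from the VC bound for private density estimation with public data.

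## 1 Introduction

A sample compression scheme replaces a sample by a few of its observations and a short bit string, from which an equally good predictor can be rebuilt (Littlestone and Warmuth, 1986). Attias et al. (2024) asked how small such a description can be in agnostic regression. For bounded squared loss, Zhang, Yang, and Wang (2026) obtained a size linear in the fat-shattering dimension and polylogarithmic in the inverse accuracy. We study the corresponding question for logarithmic loss, the loss of maximum likelihood, probabilistic classification, and data compression.

The regression construction uses boundedness twice. It writes the values of a target function on a fixed finite grid, and it gives up on a small fraction of the sample. Neither step is available for logarithmic loss. A log-density can take any real value, so boundedly many bits cannot locate it. A single neglected observation can make the loss infinite. In addition, the reconstruction must integrate to one, which constrains it away from the sample.

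We overcome these obstacles under a fat-shattering hypothesis alone. The retained observations supply the scale that the bits cannot.

### 1.1 Main Results

*A bounded scheme for logarithmic loss.* Let $\mathcal P$ be a nonempty class of conditional densities $p(x,y)$ of $y$ given $x$. For a sample $S=(z_i)_{i=1}^m$, $z_i=(x_i,y_i)$, write

$$
L(g,S)=\frac1m\sum_{i=1}^m\ln\frac1{g(z_i)},\qquad
R^+(p,g;S)=\frac1m\sum_{i=1}^m\ln_+\frac{p(z_i)}{g(z_i)} .
$$

A term of $R^+$ is zero when $p(z_i)\le g(z_i)$, and $L(g,S)=+\infty$ when some $g(z_i)=0$. For $0<\alpha\le1$, put

$$
d_0=\max\{1,\operatorname{fat}(\ln\mathcal P,1)\},\qquad
d=\max\{1,\operatorname{fat}(\ln\mathcal P,\alpha/200)\}\ge d_0 .
$$

**Theorem 1 (Compression for logarithmic loss).** *Suppose $d<\infty$. There is a deterministic reconstruction map $\rho$ with the following property. For every finite sample $S$ and every $p\in\mathcal P$, some code $(S',\sigma)$, made of observations from $S$ and a bit string, gives a conditional density $g=\rho(S',\sigma)$ with*

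$$
R^+(p,g;S)\le\alpha,\qquad
|S'|+|\sigma|\le C\big(d_0^3\ln^6(2d_0)+d\ln^3(2d/\alpha)\big).
$$

*The constant $C$ is universal. On samples of length $m$, the first term can be replaced by $d_0\ln^2(2d_0)\ln(2m)$. In particular, there is a compression map $\kappa$ of the same size with*

$$
L(\rho(\kappa(S)),S)\le\inf_{p\in\mathcal P}L(p,S)+\alpha\qquad\text{for every }S.
$$

The positive part in $R^+$ matters. With continuous labels, a spike at one retained observation can make $L$ arbitrarily small. Under $R^+$, a gain at one observation pays for nothing elsewhere.

Both dimensions are at most the pseudo-dimension of $\mathcal P$ when the latter is positive. The theorem therefore covers all finite-dimensional exponential families, Gaussians with arbitrary covariance, and logistic regression with unbounded weights. For any fixed nonparametric class, $d_0$ does not depend on $\alpha$, so the size is near-linear in the dimension at scale $\alpha/200$.

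*Compression of distributions.* Ashtiani et al. (2020) introduced compression for density estimation and constructed schemes for Gaussians and their mixtures. Our second result gives a scheme of near-linear size from the dimension alone. Here there is no input $x$.

**Theorem 2 (Distribution compression).** *Let $\mathcal P$ be a class of densities that is separable in total variation, with $d<\infty$. There is a reconstruction map into $\mathcal P$ with the following property. Let $Q$ be any distribution, let $p\in\mathcal P$ and $0<\beta<1$, and suppose*

$$
m\ge C\alpha^{-1}\big(d_0\ln(2/\alpha)\ln^2(2m)+\ln(2/\beta)\big).
$$

*With probability at least $1-\beta$, a sample $S\sim Q^m$ has a code whose reconstruction $q$ satisfies*

$$
\operatorname{TV}(q,p)\le\operatorname{TV}(Q,p)+\alpha .
$$

*The code uses $O(d_0\ln^2(2d_0)\ln(2/\alpha))$ observations and $O(d\ln^2(2d/\alpha))$ bits.*

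Separability is automatic for a $\sigma$-finite base measure on a countably generated space. The dimensions above are also bounded by the VC dimension of the Yatracos class $\{\{p>q\}:p,q\in\mathcal P\}$, whenever it is positive. Section 6 uses this to improve the private sample size of Ben-David et al. (2023) from $\widetilde O(d^2d^*/(\varepsilon\alpha^3))$ to $\widetilde O(d/\alpha^2+d/(\varepsilon\alpha))$. Here $d^*$ is the dual VC dimension and $\varepsilon$ is the privacy parameter.

*Costs that cannot be removed.* Section 5 shows that $d$ observations and a total size of order $\ln(1/\alpha)$ can each be necessary. It also shows that Theorem 1 fails, for every finite size bound, if the reconstruction must belong to $\mathcal P$.

### 1.2 Proof Overview

The first stage treats observations as voters. Each voter ranks the densities by the value they assign to it. A constant-size committee can be chosen so that no density is preferred to the whole committee by more than a small fraction of the voters. The committee depends only on the voters, so the decoder can compute it. With $\widetilde O(d_0)$ suitably chosen voters, its pointwise maximum dominates the target on most of the sample, up to a constant factor. We call this function an *anchor*.

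The second stage removes the exceptional observations. At each observation, we replace the unknown target value by the least anchor value above it. The decoder can be told this threshold by retaining one more tuple. Possibly no single function of the class meets all the new thresholds, but a random anchor meets each with probability $7/8$. A refinement argument, adapted from Cai et al. (2026), turns this random anchor into a finite list determined by $\widetilde O(d_0^2)$ observations and their thresholds. The list gives an envelope that is valid on the entire sample. Its integral may be as large as $e^{\operatorname{poly}(d_0)}$.

The third stage obtains accuracy. After division by a few anchors and clipping, the log-densities are bounded. Median boosting then approximates the target at most observations and also controls the normalizing integral. Mixing in a little of the envelope limits the loss at the remaining observations to $\operatorname{poly}(d_0)+\ln(1/\alpha)$. Only the logarithm of this quantity enters the number of boosting rounds.

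## 2 Related Work

*Bounded losses.* Moran and Yehudayoff (2016) gave binary schemes of size exponential in the VC dimension. Cai et al. (2026) obtained $O(d^2\log^2d)$, and Zhou, Rong, and Lin (2026) describe later quadratic bounds. For regression, see David et al. (2016), Hanneke et al. (2019), and Attias et al. (2024). Our third stage follows the short fixed-step median boosting of Zhang, Yang, and Wang (2026), which builds on Kégl (2003). These regression schemes assume bounded values for general classes. We know of no earlier bounded scheme for logarithmic loss over a general class.

*Ideas used in the envelope.* Lemma 13 combines the stable lotteries of Cheng et al. (2020) with a rounding step in the spirit of Jiang et al. (2020). The plan of Lemma 14 is due to Cai et al. (2026): first members of cells, a lottery within each cell, an entropy potential, and a final net. Our version starts from a mixture and handles real values with a margin. Their theorem does not apply directly, because the natural labels are target values that the decoder cannot be told.

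*Density estimation.* Nonprivate estimation rates for VC-subgraph models and their mixtures are known (Baraud and Birgé, 2018; Lecestre, 2023), and we claim no new rate of that kind. A learner gives a distribution compression scheme by retaining its entire sample, at size $O(d/\alpha^2)$ for Yatracos dimension $d$. Theorem 2 makes the accuracy dependence polylogarithmic. Envelopes are classical in universal coding (Boucheron et al., 2009), and Compton et al. (2026) construct dominating covers of finite-dimensional convex sets. Our envelopes depend on the sample, since the class need not have an integrable envelope.

## 3 Setting and Fixed Choices

Let $\mathcal X$ be a set, let $(\mathcal Y,\lambda)$ be a measure space, and put $\mathcal Z=\mathcal X\times\mathcal Y$. A *kernel* is a map $g:\mathcal Z\to[0,\infty]$ that is measurable in $y$ for each $x$. Its *mass* is $\sup_x\int g(x,y)\,\lambda(dy)$. A *conditional density* is a kernel all of whose integrals equal one. Members of $\mathcal P$ are finite-valued. A reconstruction may be infinite on a null set, since the class may be unbounded there.

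**Definition 3 (Compression model).** A code formed from $S$ is a finite sequence $S'$ of observations occurring in $S$, together with a bit string $\sigma$. Order and repetitions are allowed. Its size is $|S'|+|\sigma|$.

A code of size $k$ can be rewritten with a subsequence of $S$ and $O(k\ln(2k))$ bits. Our maps need not be computable.

**Definition 4 (Fat-shattering dimension).** A class of extended-real functions $\gamma$-shatters $z_1,\dots,z_k$ if there are real $t_1,\dots,t_k$ with the following property. For each $I\subseteq[k]$, some member $f$ has $f(z_i)\ge t_i+\gamma$ on $I$ and $f(z_i)\le t_i-\gamma$ off $I$. The supremum of such $k$ is $\operatorname{fat}(\cdot,\gamma)$.

Write $\mathcal F=\ln\mathcal P$. Let $\mathcal H$ consist of the functions $h=\liminf_jf_j$, where $f_j\in\mathcal F$ and $\limsup_jf_j\le h+3$ everywhere. By Fatou's lemma, each $e^h$ has mass at most one. Put

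$$
K=2400,\qquad L_*=Ke^{28},\qquad
\mathcal A=\{28+\max(h_1,\dots,h_K):h_i\in\mathcal H\}.
$$

For $a\in\mathcal A$, the kernel $e^a$ has mass at most $L_*$. Fix a well-order of $\mathcal A$ and a member $p_0\in\mathcal P$. All other selections made by the decoder are also fixed before the sample is seen.

*Parameters.* The letter $C$ denotes universal constants. Let $n$ and $D$ be integers equal to $d_0\ln^2(2d_0)$ times sufficiently large universal constants, rounded up. Set

$$
k=10^6D^2,\qquad B=25k,\qquad L_0=e^B(B+1)^kL_*,
$$

$$
\gamma=\frac{\alpha}{200},\qquad \ell=\ln\frac{2d}{\alpha},\qquad
\eta=\frac{\alpha}{5\ln(6L_0/\alpha)} .
$$

Let $r$ be the least odd integer with $(7/8)^r\le\eta$. Since $\ln L_0$ is polynomial in $d_0$, we have $r=O(\ell)$.

## 4 The Construction, Stage by Stage

Throughout this section, fix a sample $S$ and a target $p\in\mathcal P$, and write $f=\ln p$.

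### 4.1 Let the Observations Choose an Anchor

**Proposition 5 (Anchors).** *There is a map $T\mapsto A_T$ from $\mathcal Z^n$ to $\mathcal A$, depending only on $\mathcal P$, with the following properties.*

1. *For every finitely supported distribution $P$, some $T\in(\operatorname{supp}P)^n$ has $P\{A_T<f\}\le1/8$.*
2. *For every $j\ge1$, there are tuples $T_1,\dots,T_j$ from $S$ such that $\nu=\max_ie^{A_{T_i}}$ satisfies $\nu\ge p$ at all but $8^{-j}m$ positions. The mass of $\nu$ is at most $jL_*$.*

No value of the target is transmitted. The target only guides the choice of tuples. Appendix B gives the proof.

### 4.2 Dominate the Target at Every Observation

Taking $j>\log_8m$ above covers the whole sample, at a cost that grows with $m$. The next proposition removes this growth.

**Proposition 6 (Complete envelope).** *There is a map from sequences of observations to kernels of mass at most $L_0$, depending only on $\mathcal P$, with the following property. Some sequence of $O(n\min\{k,\ln(2m)\})$ observations from $S$ is mapped to a kernel $E$ with $E(z_i)\ge p(z_i)$ for all $i\in[m]$.*

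Appendix C gives the proof.

### 4.3 Refine the Anchors and Control the Integral

**Proposition 7 (Refinement).** *Let $\nu$ be a kernel of mass at most $rL_*$, known to the decoder. There is a code of a fixed format, with $O(d\ell^3)$ observations from $S$ and $O(d\ell^3)$ bits, that determines a kernel $g_1$ of mass at most one such that*

$$
g_1\ge e^{-\alpha/3}\min\{p,\nu\}
$$

*at all but $\eta m$ positions.*

A median of densities need not integrate to approximately one. We therefore make the weak functions accurate both at $(x_i,y_i)$ and over all labels at the input $x_i$. Appendix D gives the proof.

### 4.4 Collect the Guarantees and Count the Description

**Proof of Theorem 1.** The code has three blocks.

1. The first contains $r$ tuples from Proposition 5 and determines $\nu$.
2. The second is the code of Proposition 7 and determines $g_1$.
3. The third is the sequence of Proposition 6 and determines $E$.

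The first two blocks have fixed lengths, so the decoder can separate all three. It forms

$$
g'=(1-\alpha/6)\,g_1+(\alpha/6)\,E/L_0 .
$$

This kernel has mass at most one. At each $x$, the decoder adds the multiple of $p_0(x,\cdot)$ that makes the integral equal to one, and calls the result $g$. On a malformed code it returns $p_0$.

At all but $2\eta m$ positions, $\nu\ge p$ and $g_1\ge e^{-\alpha/3}p$. At these positions,

$$
\ln_+(p/g)\le\alpha/3-\ln(1-\alpha/6)\le 8\alpha/15 .
$$

At every position, $E\ge p$ gives $\ln_+(p/g)\le\ln(6L_0/\alpha)$. Therefore

$$
R^+(p,g;S)\le 8\alpha/15+2\eta\ln(6L_0/\alpha)=14\alpha/15 .
$$

The first two blocks have size $O(rn+d\ell^3)=O(d\ell^3)$. The third has size $O(n\min\{k,\ln(2m)\})$, which gives both stated bounds.

Only finitely many codes of this size can be formed from $S$. Let $\kappa(S)$ be one whose reconstruction minimizes $L(\cdot,S)$. Its loss is at most $L(p,S)+\alpha$ for every $p\in\mathcal P$, and hence at most the infimum plus $\alpha$. ∎

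## 5 Unavoidable Costs

The following statements use discrete labels and no input. They hold even for the weaker guarantee $L(g,S)\le\inf_pL(p,S)+\alpha$.

**Theorem 8 (Lower bounds).**

1. *For every $d\ge1$, there is a class of dimension $d$ at every scale for which any scheme of bounded size must retain $d$ observations on some sample.*
2. *For the Bernoulli family, which has pseudo-dimension one, every scheme has size at least $\frac14\log_2(1/\alpha)-O(1)$.*
3. *There is a class of dimension at most three at every scale that has no scheme of bounded size with reconstruction in the class, for any $\alpha>0$.*

The last two parts use the counting argument of Zhang, Yang, and Wang (2026). Appendix F gives the proofs.

## 6 Extensions to Mixtures and Private Estimation

The one-sided guarantee passes to mixtures, even when their likelihood is unbounded. The next result applies, for example, to Gaussian mixtures with unrestricted covariances.

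**Corollary 9.** *Let $\mathcal P_1,\dots,\mathcal P_J$ have pseudo-dimension at most $d$, where $d\ge1$. The class of mixtures $\sum_jw_jp_j$, $p_j\in\mathcal P_j$, has a scheme with $R^+\le\alpha$ and size*

$$
O\big(J\,[\,d^3\ln^6(2d)+d\ln^3(2dJ/\alpha)\,]\big).
$$

**Proof.** Compress each $p_j$ to $g_j$ at accuracy $\alpha/(2J)$, and record the lengths of these codes. Round each $w_j$ up to a multiple $w_j'$ of $\alpha/(2J)$, and record it. Since $\sum_jw_j'\le1+\alpha/2$, the density $g=\sum_jw_j'g_j/\sum_jw_j'$ satisfies

$$
\ln_+(p/g)\le\alpha/2+\sum_j\ln_+(p_j/g_j)
$$

pointwise. Average over the sample. ∎

**Corollary 10.** *Let $\mathcal P$ be a separable class of densities whose Yatracos class has VC dimension at most $d$, where $d\ge1$. With constant confidence, every $p\in\mathcal P$ can be learned to total variation $\alpha$ from $\widetilde O(d/\alpha)$ public observations and $\widetilde O(d/\alpha^2+d/(\varepsilon\alpha))$ private observations, under pure $\varepsilon$-differential privacy for the latter.*

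**Proof.** Suppose $\ln\mathcal P$ fat-shatters a set, with witness $f_I$ for each subset $I$. Then $\{f_I>f_{I^c}\}$ meets the set exactly in $I$. Thus every fat-shattering dimension is at most $d$.

Apply Theorem 2 at accuracy $\alpha/4$ to the public sample, and list the reconstructions of all codes of the stated size. The list has $N$ members with $\ln N=\widetilde O(d)$, and with the required probability one of them is within $\alpha/4$ of $p$.

Now use private hypothesis selection (Bun et al., 2019; Aden-Ali et al., 2021, Theorem 2.24). With constant confidence, this $\varepsilon$-private procedure returns a distribution whose error is at most three times the best error in the list, plus $\alpha/4$. It uses $O(\ln(2N)(\alpha^{-2}+(\alpha\varepsilon)^{-1}))$ observations. ∎

## 7 Conclusion

Logarithmic loss admits bounded compression under the same kind of hypothesis as bounded regression. Comparisons among densities let the observations determine their own scale. An envelope with a very large integral then suffices to make the exceptional observations harmless.

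The cubic dependence on $d_0$ comes from naming each of $\widetilde O(d_0^2)$ thresholds by a separate tuple. We do not know whether it can be made quadratic or linear independently of the sample length. Efficient implementations also remain open.

## References

- I. Aden-Ali, H. Ashtiani, G. Kamath. On the sample complexity of privately learning unbounded high-dimensional Gaussians. ALT, 2021.
- N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. JACM, 1997.
- M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.
- H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. JACM, 2020.
- I. Attias, S. Hanneke, A. Kontorovich, M. Sadigurschi. Agnostic sample compression schemes for regression. ICML, 2024.
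- Y. Baraud, L. Birgé. Rho-estimators revisited: general theory and applications. Ann. Statist., 2018.
- S. Ben-David, A. Bie, C. Canonne, G. Kamath, V. Singhal. Private distribution learning with public data: the view from sample compression. arXiv:2308.06239, 2023.
- S. Boucheron, A. Garivier, E. Gassiat. Coding on countably infinite alphabets. IEEE Trans. Inform. Theory, 2009.
- M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS, 2019.
- Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, M. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
- Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. ACM Trans. Econ. Comput., 2020.
- S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.
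- O. David, S. Moran, A. Yehudayoff. Supervised learning through the lens of compression. NeurIPS, 2016.
- S. Hanneke, A. Kontorovich, M. Sadigurschi. Sample compression for real-valued learners. ALT, 2019.
- Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. STOC, 2020.
- B. Kégl. Robust regression by boosting the median. COLT, 2003.
- A. Lecestre. Robust estimation in finite mixture models. ESAIM Probab. Stat., 2023.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. JACM, 2016.
- H. Rosenthal. A characterization of Banach spaces containing $\ell^1$. PNAS, 1974.
- G. Zhang, Z. Yang, X. Wang. An agnostic sample compression scheme for squared loss of near-linear size in the fat-shattering dimension. arXiv:2609.29696, 2026.
- J. Zhou, H. Rong, C. Lin. Length-sensitive sample compression for finite VC classes. arXiv:2612.25653, 2026.

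## Appendix A. Dependencies and External Inputs

Appendix B constructs the anchors. Appendix C uses them to build the complete envelope. Appendix D is independent of both. Appendix E combines the anchors with the covering lemma of Appendix D, and Appendix F stands alone.

Besides the finite minimax theorem and Kakutani's fixed-point theorem, we use two published results. Say that a class *splits into $M$ parts of diameter $\Delta$ on $W$* if it has a partition into at most $M$ parts such that members of one part differ by at most $\Delta$ at each point of $W$.

**Fact A** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). *Let $\mathcal U$ take values in an interval of length $R\ge s$, and suppose $\operatorname{fat}(\mathcal U,s)\le v$ with $v\ge1$. On any $N$ points, $\mathcal U$ splits into $\exp(Cv\ln^2(2NR/s))$ parts of diameter $8s$.*

**Fact B** (Rosenthal, 1974). *Let $(U_j,V_j)$ be pairs of disjoint subsets of a set. Some subsequence has one of two properties. Either no point lies in infinitely many $U_j$ and infinitely many $V_j$, or $\bigcap_{j\in I}U_j\cap\bigcap_{j\in J}V_j\ne\varnothing$ for all disjoint finite index sets $I,J$.*

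Write $[u]_a^b$ for $u$ clipped to $[a,b]$. Fat-shattering dimension does not increase under negation, subtraction of a fixed real function, or clipping. It also does not increase if all functions are set to zero on a fixed set.

We will use the following standard symmetrization bound. For a tuple $T$, let $P_T$ be its empirical distribution.

**Lemma 11 (Sampling).** *Let $P$ be a distribution on $\Omega$ and $\mathcal U$ a class of real functions. Assume that $\Omega$ is finite, or that $\mathcal U$ is countable and measurable. Suppose $\mathcal U$ splits into $M$ parts of diameter $\Delta$ on any $2N$ points. Let $s\in\mathbb R$, $0<\epsilon\le1$, and $\epsilon N\ge8$. With probability at least $1-2Me^{-\epsilon N/12}$, a tuple $T\sim P^N$ satisfies*

$$
P\{u>s+\Delta\}\ge\epsilon\ \Longrightarrow\ P_T\{u>s\}\ge\epsilon/8
\qquad\text{for all }u\in\mathcal U .
$$

*In particular, such a tuple exists if $N\ge13\epsilon^{-1}\ln(2M)$.*

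**Proof.** Suppose the implication fails for some $u$. By the Chernoff bound, an independent tuple $T'$ has $P_{T'}\{u>s+\Delta\}\ge\epsilon/2$ with probability at least $1/2$.

Fix the $2N$ points and a partition on them. For each part, let $V$ be the set of these points where some member exceeds $s+\Delta$. Every member $u$ of that part satisfies $\{u>s+\Delta\}\subseteq V\subseteq\{u>s\}$ on the $2N$ points. Thus one of at most $M$ sets has at least $\epsilon N/2$ hits in $T'$ and fewer than $\epsilon N/8$ hits in $T$.

If this set has $H$ hits in total, then $H\ge\epsilon N/2$ and the two counts differ by at least $3H/5$. Swap corresponding entries of $T$ and $T'$ independently at random. The difference becomes a sum of at most $H$ independent signs. By Hoeffding's inequality, it reaches $3H/5$ with probability at most $e^{-9H/50}\le e^{-\epsilon N/12}$. A union bound finishes the proof. ∎

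## Appendix B. From Comparisons to Anchors

### B.1 The Class of Limits

**Lemma 12.** *Every sequence in $\mathcal F$ has a subsequence with $\limsup\le\liminf+3$ everywhere. Moreover, $\operatorname{fat}(\mathcal H,3)\le d_0$.*

**Proof.** For rational $t$, apply Fact B to $U_j=\{f_j\ge t+1\}$ and $V_j=\{f_j\le t-1\}$.

Suppose its second alternative holds. Index $2^{d_0+1}$ of the functions by the subsets $I$ of $[d_0+1]$. For each $i$, there is a point at which $f_I\ge t+1$ when $i\in I$ and $f_I\le t-1$ otherwise. These $d_0+1$ points are $1$-shattered, a contradiction.

So the first alternative holds. Diagonalize over $t$. Along the resulting subsequence, no interval $[t-1,t+1]$ with rational $t$ lies strictly between the lower and upper limits at any point. This proves the first claim.

For the second, suppose $\mathcal H$ $3$-shatters a finite set with thresholds $t_i$. Replace each witness by a sufficiently late term of its defining sequence. Values that were at least $t_i+3$ now exceed $t_i+5/2$. Values that were at most $t_i-3$ are now below $t_i+1/2$. Thus $\mathcal F$ $1$-shatters the set with thresholds $t_i+3/2$. ∎

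Clipping $t-\max_ih_i$ gives the minimum of the clipped functions $t-h_i$. We may therefore apply Fact A to each $h_i$ and take the product partition. For any real function $t$, any $R\ge3$, and any $N$ points,

$$
\big\{[\,t-\max(h_1,\dots,h_j)\,]_0^R:h_i\in\mathcal H\big\}
\ \text{ splits into } e^{Cjd_0\ln^2(2NR)}\text{ parts of diameter }24. \tag{1}
$$

The same holds if the functions are set to zero on a fixed set.

### B.2 A Committee for a Finite Class

**Lemma 13.** *Let $\mathcal G\subseteq\mathcal F$ be finite and nonempty, and let $T=(z_1,\dots,z_n)$. There are $q_1,\dots,q_K\in\mathcal G$ such that $P_T\{f>\max_jq_j\}<1/64$ for every $f\in\mathcal G$.*

**Proof.** Draw $301$ functions independently from any distribution on $\mathcal G$. At a fixed point, the first strictly exceeds all the others with probability at most $1/301$. By the minimax theorem, there is therefore a random maximum $V$ of $300$ members of $\mathcal G$ such that

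$$
\frac1n\sum_{i=1}^n\Pr\{f(z_i)>V(z_i)\}\le\frac1{301}\qquad\text{for all }f\in\mathcal G.
$$

Let $v_i$ be the least value with $\Pr\{V(z_i)\le v_i\}\ge1/2$. By the displayed bound, each $f$ has $f(z_i)>v_i$ for at most $2n/301$ indices.

The maximum of eight independent copies of $V$ is below $v_i$ at $z_i$ with probability at most $2^{-8}$. Fix a realization for which this happens at no more than $n/256$ indices. It is a maximum of $K=2400$ members, and $2/301+1/256<1/64$. ∎

### B.3 Proof of Proposition 5

Fix $T$. The vectors $(\lfloor f(z_i)\rfloor)_{i\le n}$, $f\in\mathcal F$, form a countable subset of $(\mathbb Z\cup\{-\infty\})^n$. Hence there is a sequence $f_1,f_2,\dots$ in $\mathcal F$ such that each $f\in\mathcal F$ has some $f_j\ge f-1$ on $T$.

Apply Lemma 13 to $\{f_1,\dots,f_j\}$ for each $j$. By Lemma 12, pass to a subsequence along which each of the $K$ committee members has $\limsup\le\liminf+3$. Let $a_T$ be the maximum of their $K$ lower limits, and put $A_T=a_T+28\in\mathcal A$.

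Let $f\in\mathcal F$. Every sufficiently late committee has maximum at least $f-1$ on $T$, outside a set of fewer than $n/64$ indices. One such set occurs infinitely often. Outside it, the upper limit of the maxima is at least $f-1$, so $a_T\ge f-4$. Therefore

$$
P_T\{a_T<f-4\}<1/64\qquad\text{for all }T\in\mathcal Z^n,\ f\in\mathcal F. \tag{2}
$$

Now fix $f$ and $P$. Apply Lemma 11 to the functions $[f-a]_0^{30}$, where $a$ is a maximum of $K$ members of $\mathcal H$. Set these functions to zero where $f=-\infty$. Take $s=4$, $\Delta=24$, and $\epsilon=1/8$. By (1), a tuple of length $n$ suffices if $n\ge Cd_0\ln^2(2n)$, which our choice of $n$ ensures.

For the resulting tuple $T$, use $a=a_T$. Then (2) gives $P\{a_T<f-28\}<1/8$, proving part 1.

For part 2, apply part 1 repeatedly to the uniform distribution on the positions not yet dominated. If none remain, repeat a tuple. ∎

## Appendix C. An Envelope for the Entire Sample

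### C.1 Finding a Small Set of Representatives

The next lemma is the real-valued form of the refinement argument of Cai et al. (2026) that we need. Its function values will measure shortfall from a threshold.

**Lemma 14.** *Let $D\ge1$ be an integer and $k=10^6D^2$. Let $\Omega$ be finite, and let $G\subseteq[0,1]^\Omega$ be finite and linearly ordered by $\prec$. Assume the following.*

1. *On any $k$ points, $G$ splits into $e^D$ parts of diameter $1/k$.*
2. *Some distribution $\mu_0$ on $G$ has $\mathbb E_{g\sim\mu_0}g(z)\le1/8$ for all $z\in\Omega$.*

*Then there is $W\subseteq\Omega$, $|W|\le k$, such that for every $z\in\Omega$, some $g\in G$ with $g(z)<1$ is the first member of $G$ having its restriction to $W$.*

**Proof.** Put $b=400D$ and $\delta=1/b$.

*Cells and the potential.* A *cut* is a pair $(z,\theta)\in\Omega\times[0,1]$. Given a list of cuts, call $g$ *decided* if $|g(z)-\theta|\ge1/k$ for all of them. Two decided functions belong to the same *cell* if they lie on the same side of every cut. Members of different cells differ by at least $2/k$ at some cut point. Thus a list of at most $k$ cuts has at most $e^D$ cells.

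We maintain a list of cuts and a measure $\mu$ on the decided functions, with total mass $|\mu|\le1$. Write $w_c$ for the mass of a cell $c$, ignore cells of mass zero, and define

$$
\operatorname{err}(\mu)=\max_z\sum_g\mu(g)g(z),\qquad
\Psi=\sum_cw_c\Big(20D+\ln\frac1{w_c}\Big).
$$

The bound on the number of cells gives $\sum_cw_c\ln(1/w_c)\le D+1\le2D$. Hence

$$
\Psi\le20D|\mu|+2D\le22D. \tag{3}
$$

Initially there are no cuts, $\mu=\mu_0$, and $\Psi=20D$. The potential will never decrease, so (3) will give $|\mu|\ge9/10$ throughout. Each round rebalances $\mu$ and then either stops or splits the cells.

*Step 1: rebalance within cells.* Let $\mathcal K$ be the set of measures on decided functions with the current cell masses. For $\mu'\in\mathcal K$, a function $g$ in a cell $c$, and a distribution $\pi$ on $\Omega$, put

$$
v_{\mu'}(g)=\frac{\mu'\{h\in c:g\prec h\}+\mu'(g)/2}{w_c},\qquad
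e_\pi(g)=\mathbb E_{z\sim\pi}g(z).
$$

Map $(\mu',\pi)$ to the set of pairs $(\mu'',\pi')$ in which $\mu''\in\mathcal K$ maximizes $\sum_g\mu''(g)(\delta v_{\mu'}(g)-e_\pi(g))$ and $\pi'$ maximizes $\sum_g\mu'(g)e_{\pi'}(g)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $(\mu',\pi)$. Write $v=v_{\mu'}$ and $e=e_\pi$.

The maximization over $\mathcal K$ separates over cells. Thus, whenever $g,h$ share a cell and $\mu'(g)>0$,

$$
e(h)-e(g)\ge\delta\,(v(h)-v(g)). \tag{4}
$$

Also $\sum_g\mu'(g)v(g)=|\mu'|/2$ and $v\ge0$. Comparing $\mu'$ with the competitor $\mu$ gives

$$
\operatorname{err}(\mu')=\sum_g\mu'(g)e(g)
\le\frac\delta2+\sum_g\mu(g)e(g)\le\operatorname{err}(\mu)+\frac\delta2. \tag{5}
$$

Replace $\mu$ by $\mu'$. This does not change $\Psi$. Call a function *heavy* if it carries more than half the mass of its cell, and call that cell heavy as well. Stop if the heavy cells have total mass at least $1/2$.

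*Step 2: otherwise, split.* The other cells now have total mass at least $2/5$. Draw $b$ independent cuts, with $z\sim\pi$ and $\theta$ uniform in $[0,1]$.

Let $g,h$ be independent draws from $\mu_c$, the conditional law on a cell $c$. One cut separates them with probability at least $|e(g)-e(h)|$. By (4), applied in both directions, this equals $\delta u$, where $u=|v(g)-v(h)|\le1$. Some cut therefore separates them with probability at least $1-e^{-u}\ge u/2$.

To compute $\mathbb Eu$, divide $[0,1]$ into intervals of lengths $\mu_c(g)$, arranged so that $v(g)$ is the midpoint of the interval of $g$. Two independent uniform points have mean distance $1/3$. Pairs in the same interval contribute $\frac13\sum_g\mu_c(g)^3$, and the other pairs contribute $\mathbb Eu$. If $c$ is not heavy, then

$$
\mathbb Eu=\frac13\Big(1-\sum_g\mu_c(g)^3\Big)\ge\frac14 .
$$

For $g\in c$, let $s(g)$ be the $\mu_c$-mass of the functions that the new cuts separate from $g$. We have shown that

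$$
\mathbb E\sum_g\mu(g)s(g)\ge\frac25\cdot\frac18=\frac1{20}.
$$

Add the new cuts and delete the mass of all functions that become undecided. Deletion cannot increase $\operatorname{err}$. Each function is deleted with probability at most $\xi=2b/k$. A surviving $g\in c$ has a new cell of mass at most $w_c(1-s(g))$. Its term $20D+\ln(1/w_c)$ therefore increases by at least $s(g)$. Since $s(g)\le1$,

$$
\mathbb E\Psi_{\rm new}\ge(1-\xi)\Psi+\frac1{20}-\xi\ge\Psi+\frac1{40}.
$$

The last inequality uses $\xi(\Psi+1)\le23D\xi<1/40$. Fix cuts that achieve this increase, and begin the next round.

*Step 3: termination.* After $80D+1$ splits, there would still be fewer than $k$ cuts, while $\Psi>22D$. This contradicts (3). Thus the process stops after at most $80D$ splits, using at most $32000D^2$ cuts. By (5), at that time

$$
\operatorname{err}(\mu)\le\frac18+\frac{80D+1}{800D}<\frac14 .
$$

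The heavy functions have total mass greater than $1/4$. Consequently, for every $z\in\Omega$, some heavy $g$ has $g(z)<1$.

*Step 4: make the heavy functions first.* Let $g$ be heavy, and let $h\prec g$ lie in its cell. Then $v(h)-v(g)>1/4$, so (4) gives $e(h)-e(g)>\delta/4$. Since $h-g\le1$, it follows that

$$
\pi\{h-g>\delta/8\}\ge\delta/8 .
$$

On any $k$ points, the differences of members of $G$ split into $e^{2D}$ parts of diameter $2/k\le\delta/8$. Apply Lemma 11 with $s=0$, $\epsilon=\delta/8$, and $N=124800D^2$. It gives a tuple on which $h$ and $g$ differ, simultaneously for all such pairs.

Let $W$ contain this tuple and all cut points. Then $|W|\le k$. A function that agrees with a heavy $g$ on $W$ is decided and belongs to the cell of $g$. By the choice of the tuple, it cannot precede $g$. ∎

### C.2 Proof of Proposition 6

Put $j=\lfloor\log_8m\rfloor+1$. If $j\le k$, use Proposition 5 with $j$ tuples. The resulting kernel dominates $p$ on all of $S$ and has mass at most $jL_*\le L_0$. Otherwise use the construction below, of length $k(n+1)$. The decoder distinguishes the two formats by length, and maps other lengths to the zero kernel.

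*Thresholds that can be transmitted.* Let $\Omega$ be the set of observations in $S$ at which $p>0$. We may assume it is nonempty, since otherwise any sequence works. By Proposition 5 and the minimax theorem, there is a random tuple $T\in\Omega^n$ with

$$
\Pr\{A_T(z)\ge f(z)\}\ge7/8\qquad\text{for every }z\in\Omega .
$$

For each $z\in\Omega$, choose $T_z\in\Omega^n$ to minimize $A_{T_z}(z)$ subject to $A_{T_z}(z)\ge f(z)$. Put $t(z)=A_{T_z}(z)$, which may be $+\infty$. Then

$$
t(z)\ge f(z),\qquad \Pr\{A_T(z)\ge t(z)\}\ge7/8 . \tag{6}
$$

*A finite class of shortfalls.* For $a\in\mathcal A$ and $z\in\Omega$, define

$$
g_a(z)=\begin{cases}
0,&a(z)\ge t(z),\\[2pt]
B^{-1}\min\{B,\lceil t(z)-a(z)\rceil\},&a(z)<t(z).
\end{cases}
$$

The class $G=\{g_a:a\in\mathcal A\}$ is finite. Represent each of its members by the first $a\in\mathcal A$ producing it, and order $G$ by these representatives.

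We check the assumptions of Lemma 14. Define a real function $t'$ equal to $t$ wherever $t$ is finite. Elsewhere, let $t'$ exceed by at least $B$ every finite value of the finitely many representatives. Each representative then satisfies $Bg_a=\lceil[t'-a]_0^B\rceil$.

By (1), on any $k$ points the class $G$ splits into $\exp(Cd_0\ln^2(2kB))$ parts of diameter $25/B=1/k$. Our choice of $D$ makes this number at most $e^D$. By (6), the law of $g_{A_T}$ can serve as $\mu_0$.

Let $W$ be supplied by Lemma 14. We may take it nonempty, because enlarging $W$ preserves the conclusion. List it as $k$ points, with repetitions if needed.

*The code and its reconstruction.* For each listed $z$, retain $z$ and the tuple $T_z$. The decoder computes $t(z)=A_{T_z}(z)$ on $W$. It therefore knows $g_a|_W$ for every $a\in\mathcal A$. For each of the at most $(B+1)^k$ patterns that occur, it selects the first $a\in\mathcal A$ with that pattern. It outputs

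$$
E=e^B\sum_{a\ \text{selected}}e^a ,
$$

which has mass at most $L_0$.

Let $z\in\Omega$, and let $g$ be the function that Lemma 14 gives for $z$. Its representative $a$ is the first member of $\mathcal A$ with pattern $g|_W$, so the decoder selects it. The inequality $g(z)<1$ implies $a(z)+B\ge t(z)\ge f(z)$. Thus $E(z)\ge p(z)$. At the other observations, $p=0$. ∎

## Appendix D. Refinement and Normalization

### D.1 Bounded Ratios and Their Covers

Let $\nu$ be a kernel of mass at most $\Lambda$, where $\Lambda\ge1$, and put $R=\ln(\Lambda/\gamma)$. For $q\in\mathcal P$, define

$$
\varphi_q=[\ln q-\ln\nu]_{-R}^0
$$

where $0<\nu<\infty$, and $\varphi_q=0$ elsewhere. This class has fat-shattering dimension at most $d$ at scale $\gamma$. The kernel $\psi_q=\nu e^{\varphi_q}$ satisfies

$$
\min\{q,\nu\}\le\psi_q\le q+(\gamma/\Lambda)\nu , \tag{7}
$$

so its mass is at most $1+\gamma$.

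**Lemma 15.** *Let $x_1,\dots,x_j\in\mathcal X$, and let $\omega_1,\dots,\omega_j$ be measures on $\mathcal Y$ of total mass at most $V$, where $V\ge1$. For $0<\tau<1$, there is $\mathcal C\subseteq\mathcal P$ with*

$$
\ln|\mathcal C|\le Cd\ln^2\frac{2dRV}{\gamma\tau}
$$

*such that every $q\in\mathcal P$ has a $q'\in\mathcal C$ with*

$$
\sum_i\omega_i\{y:|\varphi_q(x_i,y)-\varphi_{q'}(x_i,y)|>8\gamma\}\le\tau .
$$

**Proof.** Suppose $M\ge2$ members pairwise violate the last inequality. Draw $N=\lceil2(V/\tau)\ln M\rceil$ independent points $(x_i,y)$ from the normalized sum of the measures. A fixed pair differs by at most $8\gamma$ on all these points with probability at most $M^{-2}$. Hence some draw separates every pair.

By Fact A, $\ln M\le Cd\ln^2(2NR/\gamma)$. Substituting $N\le4(V/\tau)\ln M$ and solving gives the stated bound on $\ln M$. A maximal pairwise violating family is the required cover. ∎

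### D.2 Proof of Proposition 7

Take $\Lambda=rL_*$ and $\tau=\gamma/(4r)$. For $z=(x,y)$, let $\omega_z$ be the sum of a unit point mass at $y$ and the measure $\nu(x,\cdot)\,d\lambda$. Define

$$
\Delta_z(q,q')=\inf\big\{u>0:\ \omega_z\{|\varphi_q(x,\cdot)-\varphi_{q'}(x,\cdot)|>8\gamma u\}\le\tau u\big\}.
$$

The admissible values of $u$ are closed upward, and admissible values for $(q,q')$ and $(q',q'')$ add. Thus $\Delta_z$ is a finite pseudometric.

*One round.* By Lemma 15, each tuple $T$ of at most $2N$ observations has a cover $\mathcal C(T)$ with

$$
\ln|\mathcal C(T)|\le Cd(\ell+\ln N)^2 .
$$

Every $q\in\mathcal P$ is within distance $1$ of one member of this cover in all the pseudometrics $\Delta_z$, $z\in T$. The decoder can form $\mathcal C(T)$ from $T$ and $\nu$.

It follows that the functions $z\mapsto\Delta_z(q,p)$, $q\in\mathcal P$, split into $|\mathcal C(T)|$ parts of diameter $2$ on $T$. Let $P$ be any distribution on the observations of $S$. Apply Lemma 11 with $s=1$ and $\epsilon=1/4$. For a fixed $N=O(d\ell^2)$, it gives a tuple $T$ of length $N$ such that, for all $q\in\mathcal P$,

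$$
\max_{z\in T}\Delta_z(q,p)\le1\ \Longrightarrow\ P\{z:\Delta_z(q,p)>3\}<1/4 .
$$

Retain $T$ and the index of a $q\in\mathcal C(T)$ satisfying the premise. This takes $O(d\ell^2)$ observations and $O(d\ell^2)$ bits. Say that the round *fails* at $z$ if $\Delta_z(q,p)>3$.

*Boosting.* Run $r$ rounds, obtaining $q_1,\dots,q_r$. In each round, give a position weight $4^j$ if $j$ earlier rounds failed there, and let $P$ be proportional to these weights. The total weight grows by a factor of at most $7/4$ per round. A position with more than $r/2$ failures ends with weight at least $2^r$. There are therefore at most $(7/8)^rm\le\eta m$ such positions.

*Reconstruction.* Let $\varphi$ be the pointwise median of $\varphi_{q_1},\dots,\varphi_{q_r}$. Put $g_1=e^{-34\gamma}\nu e^\varphi$ at every input $x$ where this expression has integral at most one. At all other inputs, put $g_1=0$.

Consider a position $z=(x,y)$ at which a strict majority of the rounds succeed. For each successful round, $u=4$ is admissible in the definition of $\Delta_z$. Outside the union of their exceptional sets, the median is within $32\gamma$ of $\varphi_p$. Hence

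$$
\omega_z\{|\varphi(x,\cdot)-\varphi_p(x,\cdot)|>32\gamma\}\le4r\tau=\gamma .
$$

Since $\gamma<1$, this set does not contain $y$. Using $\varphi\le0$ and (7), we also obtain

$$
\int\nu e^\varphi(x,\cdot)\,d\lambda\le e^{32\gamma}(1+\gamma)+\gamma\le e^{34\gamma}.
$$

Thus $g_1$ is not set to zero at $x$, and

$$
g_1(z)\ge e^{-66\gamma}\psi_p(z)\ge e^{-\alpha/3}\min\{p(z),\nu(z)\}.
$$

The $r$ rounds use $O(d\ell^3)$ observations and bits in total. ∎

## Appendix E. Proof of Theorem 2

Replace $\mathcal P$ by a countable dense subclass, and replace $p$ by a member within total variation $\alpha/8$. The dimensions do not increase. It suffices to prove the conclusion for the new target with $3\alpha/4$ in place of $\alpha$.

Put $f=\ln p$ and $\epsilon=\alpha/2$. Let $j=O(\ln(2/\alpha))$ be the least integer with $8^{-j}<\epsilon/8$.

*A good event for the sample.* Consider the countable class of functions

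$$
u_v=[f-28-v]_0^{30},
$$

where $v$ is a maximum of $Kj$ members of $\mathcal F$, and $u_v=0$ where $f=-\infty$. By (1), Lemma 11, and the assumption on $m$, with probability at least $1-\beta$ every such $v$ satisfies

$$
P_S\{u_v>1\}<\epsilon/8\ \Longrightarrow\ Q\{u_v>25\}<\epsilon . \tag{8}
$$

Fix a sample with this property.

*An envelope under $Q$.* Proposition 5 gives $j$ tuples such that $A=\max_iA_{T_i}$ has $P_S\{A<f\}<\epsilon/8$. The function $A-28$ is a maximum of $Kj$ members of $\mathcal H$. Let $v_t$ be the maximum of the $t$-th terms of their defining sequences. Then

$$
A\le28+\liminf_tv_t,\qquad 28+\limsup_tv_t\le A+3 .
$$

For all large $t$, the first inequality gives $u_{v_t}\le1$ at every sample point where $A\ge f$. So (8) applies to $v_t$. By the second inequality, every point with $A+29<f$ eventually has $u_{v_t}>25$. Fatou's lemma now gives $Q\{A+29<f\}\le\epsilon$.

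Put $\nu=e^{A+29}$, whose mass is at most $\Lambda=e^{29}jL_*$. We have

$$
\int(p-\nu)_+\,d\lambda\le\int_{\{p>\nu\}}p\,d\lambda\le\epsilon+\operatorname{TV}(Q,p).
$$

*One index.* Apply Lemma 15 to the measure $\nu\,d\lambda$, with $\tau=\gamma$. Using $O(d\ell^2)$ bits, identify a $q\in\mathcal P$ such that $|\varphi_q-\varphi_p|\le8\gamma$ outside a set of $\nu\,d\lambda$-measure at most $\gamma$. Then

$$
\int(\psi_p-\psi_q)_+\,d\lambda\le8\gamma(1+\gamma)+\gamma\le10\gamma .
$$

By (7), $\min\{p,\nu\}-q\le\psi_p-\psi_q+(\gamma/\Lambda)\nu$ almost everywhere. Therefore

$$
\operatorname{TV}(q,p)=\int(p-q)_+\,d\lambda
\le\int(p-\nu)_+\,d\lambda+11\gamma
\le\operatorname{TV}(Q,p)+\frac{3\alpha}4 .
$$

The code consists of the $jn$ observations in the tuples and the index of $q$. ∎

## Appendix F. Proof of Theorem 8

All three examples use counting measure.

*Part 1.* Take the uniform distributions on $d$-element subsets of $\mathbb N$. Their logarithms take the values $-\ln d$ and $-\infty$, and have dimension $d$ at every scale.

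Let the sample list a $d$-element set once. The guarantee forces $g(y)\ge\theta=(de^\alpha)^{-d}$ for each of its elements. A distribution has at most $1/\theta$ such elements, so one code serves at most $\theta^{-d}$ sets. With at most $d-1$ observations and a bounded number of bits, only $O(N^{d-1})$ codes can be formed from $\{1,\dots,N\}$. They cannot serve all $\binom Nd$ sets when $N$ is large.

*Part 2.* Samples with only two possible observation values have at most

$$
\sum_{s\le j}(s+1)2^s\le2^{2j+1}
$$

codes of size at most $j$. Suppose a binary sample has mean $w$ and the reconstruction has mean $u$. Its excess loss is $\operatorname{KL}(w\|u)\ge2(w-u)^2$, by Pinsker's inequality. Each code therefore serves only means in an interval of length $\sqrt{2\alpha}$. Every rational $w\in[0,1]$ must be served, so $2^{2j+1}\sqrt{2\alpha}\ge1$.

*Part 3.* Let $\mathcal Y=\{o\}\cup\{a_N,b_N:N\ge1\}$. For $N\ge1$ and $u\in[0,1]$, put

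$$
p_{N,u}(a_N)=\tfrac14e^{-Nu^2},\qquad p_{N,u}(b_N)=\tfrac14e^{-N(1-u)^2},
$$

and place the remaining mass at $o$. A shattered set lies in the support of one member, so the dimension is at most three.

Take a sample of copies of $a_N$ and $b_N$, with a fraction $w$ equal to $b_N$. Members with another first index have infinite loss, while

$$
L(p_{N,u},S)=\ln4+Nw(1-w)+N(u-w)^2 .
$$

A reconstruction in the class therefore serves only values of $w$ in an interval of length $2\sqrt{\alpha/N}$. As in part 2, a scheme of size $j$ must satisfy $2^{2j+2}\sqrt{\alpha/N}\ge1$. This fails for large $N$. ∎
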